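\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\var}{\mathrm{var}}
\newcommand{\done}{~\hfill$\square$}
\DeclareMathOperator*{\argmin}{argmin}

\title{\LARGE \bf The Sample Complexity of Learning Analytic\\ First Integrals under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $N$ noisy samples along one trajectory of an unknown dynamical system, how accurately can one find a non-trivial first integral? The existing analysis of the Identifying Regulation with Adversarial Surrogates (IRAS) algorithm treats a linear first integral and Gaussian noise that is weaker than the signal. Here, we consider any analytic system and any analytic first integral. The noise is white, its law is unknown, and its variance may be arbitrarily large. We show that a comparison with time-shuffled surrogates removes the noise, uniformly over all analytic candidates, up to an error $N^{-c/\log\log N}$. No ergodicity, hyperbolicity or invertibility is needed. We also show that no algorithm can guarantee an error below $N^{-C/\log\log N}$, already in dimension three and for known Gaussian noise. For bounded noise, a polynomial rate is achievable.
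\end{abstract}

\section{INTRODUCTION}
A first integral of the system $x^{k+1}=F(x^k)$ is a function~$g$ such that $g\circ F=g$. Familiar examples are the energy of a frictionless mechanism, the total mass in a closed compartmental network, and Volterra's function in ecology.

When $F$ is unknown, one would like to extract such functions from measurements $z^k=x^k+\eta^k$, and many machine learning algorithms have been designed for this task (see, e.g.,~\cite{HNN,LiuTegmark}). IRAS~\cite{IRAS}, which was developed to find regulated quantities in biology, searches for a function whose variance on the data is small relative to its variance on surrogate data.

Teichner, Meir and Margaliot~\cite{TMM} proved local convergence results for IRAS in the case of a linear first integral and Gaussian data, under conditions on the signal to noise ratio. They proposed studying nonlinear invariants built from known basis functions, and using the theory to improve the algorithm. Behind these problems lies a more basic one: how many noisy samples does \emph{any} algorithm need in order to learn a nonlinear first integral?

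There are three obstacles: (1)~the variance of $g(z^k)$ is in general not minimized by a first integral, and this bias persists as $N\to\infty$; (2)~the usual corrections require the law of the noise, which is seldom available; and (3)~the trajectory cannot be cleaned first, since the states of a hyperbolic chaotic system cannot be recovered consistently under Gaussian noise~\cite{Lalley}.

Here, we answer the question for analytic systems. We prove that
\begin{equation}\label{eq:complexity}
N=(1/\varepsilon)^{C\log\log(1/\varepsilon)}
\end{equation}
samples suffice to find a non-trivial function whose variance along the \emph{noise-free} trajectory is at most~$\varepsilon$, whenever a non-trivial analytic first integral exists. This holds for every trajectory in a given box, and for every zero-mean i.i.d.\ noise with finite variance. The same samples determine the time average of every analytic observable, and the map~$F$ along the trajectory. Conversely, \eqref{eq:complexity} is necessary, up to the value of~$C$, already in dimension three.

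The closest earlier results are the following. For dynamical systems observed in noise, consistency theorems are given in~\cite{MMNP,MN}. Polynomial relations of a fixed degree can be estimated at the rate $N^{-1/2}$ under known Gaussian noise~\cite{GMSS}. When the noise law is known, upper bounds of our type follow from the classical method of extrapolation and polynomial approximation~\cite{Meister,LNS}. The difficulties lie in the unknown noise, and in a lower bound for a deterministic signal.

Gassiat, Le~Corff and Leh\'ericy~\cite{GLL} proved that a signal with two suitably dependent components is identifiable under unknown noise, and obtained logarithmic rates for its density. Our cost function is adapted from theirs, and Prop.~\ref{prop:factor} is a quantitative form of their identifiability argument. For independent samples, \cite[Prop.~1]{CMG} states a nearly parametric rate for the characteristic function near the origin, under the same qualitative dependence condition. We do not use that statement. The condition may fail for non-invertible maps, and Remark~\ref{rem:lip} shows that it does not by itself give a uniform stability estimate of the kind needed here. We also borrow Kotlarski's identity~\cite{Kotlarski}, and the use of instruments in errors-in-variables regression~\cite{HNIP,BDL}.

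A prime denotes transposition, $|t|:=\max_i|t_i|$, and $\ii:=\sqrt{-1}$. For a measure $\nu$, we write $\nu(f):=\int f\,\mathrm d\nu$. Let $Q:=[-1,1]$. For $r>0$, the set $E_r:=\{\cos\zeta \mid |\mathrm{Im}\,\zeta|<r\}$ is an open ellipse around~$Q$. For a function of $p$ variables, $\|f\|_r$ is the supremum of $|f|$ on $E_r^p$, and $\|f\|_0$ is its supremum on~$Q^p$.

Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:main} states the model and the results. Section~\ref{sec:app} treats an ecological example, and Section~\ref{sec:disc} lists limitations and open problems. The proofs are collected in the Appendix.

\section{The algorithm}\label{sec:alg}
The input is a sequence $z^0,\dots,z^{N+1}\in\R^n$, a family $\cF$ of candidate maps, and a family $\cH$ of candidate first integrals.

We work with triples $y=(y^0,y^1,y^2)\in\R^{3n}$ of consecutive states. Let $P$ be the empirical measure of the triples $(z^{k-1},z^k,z^{k+1})$, $k=1,\dots,N$. Let $\cM$ be the set of probability measures $\nu$ on $Q^{3n}$ for which there is a $G\in\cF$ with
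\[
y^1=G(y^0),\quad y^2=G(y^1)\qquad \nu\text{-almost surely}.
\]
For a compactly supported probability measure $\nu$ on $\R^{3n}$, $t=(t^0,t^1,t^2)\in\CC^{3n}$, and $s\in\CC^n$, define
\begin{align*}
M_\nu(t)&:=\nu(e^{t'y}), \qquad m_\nu(s):=M_\nu(0,s,0),\\
\bar M_\nu(t)&:=m_\nu(t^0)m_\nu(t^1)m_\nu(t^2),\qquad e_\nu:=\nu(y^1).
\end{align*}
Thus, $\bar M_\nu$ is the transform of a \emph{time-shuffled surrogate}, whose three entries are drawn independently from the middle marginal of~$\nu$. For two measures, let
\[
D_{\mu,\nu}:=M_\mu\bar M_\nu-M_\nu\bar M_\mu .
\]
The equation $D_{P,\nu}=0$ says that the data plus the shuffled candidate has the same law as the candidate plus the shuffled data. White noise is unaffected by shuffling, so it multiplies both sides by the same factor. We use the costs
\begin{align*}
\Delta(\mu,\nu)&:=\|D_{\mu,\nu}(\ii\,\cdot)\|_{L^2(Q^{3n})}+|e_\mu-e_\nu|,\\
\Delta_K(\mu,\nu)&:=\max_{t\in[-K,K]^{3n}}|D_{\mu,\nu}(t)|+|e_\mu-e_\nu|.
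\end{align*}
The algorithm has two steps.

{\bf Step 1.} Choose $\hat\nu\in\cM$ such that
\[
\Delta(P,\hat\nu)\le \inf_{\nu\in\cM}\Delta(P,\nu)+1/N .
\]
The cost is weakly continuous in $\nu$, so the choice can be made measurably from a countable dense subset of~$\cM$.

{\bf Step 2.} Let $\hat V(g)$ be the variance of $g(y^1)$ under $\hat\nu$. Let $\bar V(g):=\var(g(\bar z))$, with $\bar z$ uniform on $Q^n$. Output
\begin{equation}\label{eq:step2}
\hat g\in\argmin_{g\in\cH}\ \hat V(g)/\bar V(g).
\end{equation}

The quotient in~\eqref{eq:step2} is the variance ratio underlying IRAS, with the fitted measure in place of the raw data. In IRAS, trivial solutions are removed by reweighting the surrogate. Here, they are excluded by the choice of~$\cH$ below.

\section{Main Results}\label{sec:main}
\subsection{The model}
Fix $\rho,L,\sigma,\lambda>0$. Let $\cF$ be the set of holomorphic maps $F:E_\rho^n\to\CC^n$ that are real on $Q^n$ and satisfy $\|F\|_\rho\le L$. Any map that is real-analytic near $Q^n$ belongs to $\cF$ for suitable $\rho$ and~$L$. We assume that
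\[
x^{k+1}=F(x^k),\qquad z^k=x^k+\eta^k,
\]
with $F\in\cF$ and $x^k\in Q^n$ for all~$k$. The vectors $\eta^k$ are i.i.d., with $\E\eta^k=0$ and $\E(\eta^k_i)^2\le\sigma^2$ for all~$i$. The entries of $\eta^k$ may be dependent.

Let $\cG$ be the set of holomorphic functions $g:E_\rho^n\to\CC$ that are real on $Q^n$ and satisfy $\|g\|_\rho\le1$. By Montel's theorem, $\cG$ is compact under locally uniform convergence. We call a function \emph{non-trivial} if it lies in
\[
\cG_\lambda:=\{g\in\cG\mid \bar V(g)\ge\lambda\}.
\]
The family $\cH$ may be any non-empty closed subset of $\cG_\lambda$, including $\cG_\lambda$ itself. The error of a candidate $g$ is its variance along the noise-free trajectory:
\[
V(g):=\frac1N\sum_{k=1}^N g(x^k)^2-\Big(\frac1N\sum_{k=1}^N g(x^k)\Big)^2 .
\]
Let $\mu_N\in\cM$ be the empirical measure of the triples $(x^{k-1},x^k,x^{k+1})$, $k=1,\dots,N$.

\subsection{Analysis}
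We begin with two deterministic results. The first shows that two systems that explain the same data differ by a slowly varying factor.

\begin{Proposition}\label{prop:factor}
There exist $A,C,\beta,K_0>0$, depending only on $n,\rho,L$, with the following property. Let $K\ge K_0$ be an integer, and let $\mu,\nu\in\cM$ satisfy
\begin{equation}\label{eq:hyp}
\Delta_K(\mu,\nu)\le e^{-AK}.
\end{equation}
Then there is a holomorphic function $w$ on $\{s\in\CC^n\mid |s|\le\beta K\}$, real at real points, such that
\begin{equation}\label{eq:wbound}
|w(s)|\le C|s|^2/K,
\end{equation}
and for all $t\in\CC^{3n}$ with $|t|\le\beta K$,
\begin{equation}\label{eq:factor}
\big|M_\nu(t)-M_\mu(t)e^{w(t^0)+w(t^1)+w(t^2)}\big|\le e^{-K/2}.
\end{equation}
\end{Proposition}

One may think of $w$ as the difference between the cumulant generating functions of two competing noise laws. The data will provide $K\asymp\log N/\log\log N$, so~\eqref{eq:wbound} alone gives only logarithmic accuracy. The next result improves this exponentially.

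\begin{Theorem}\label{thm:stab}
There exist $c,K_1>0$, depending only on $n,\rho,L$, such that if $\mu,\nu\in\cM$ satisfy~\eqref{eq:hyp} for an integer $K\ge K_1$, then
\[
|\mu(f)-\nu(f)|\le e^{-cK}\|f\|_\rho
\]
for every bounded holomorphic function $f$ on $E_\rho^{3n}$.
\end{Theorem}

\begin{Remark}\label{rem:lip}
Analyticity of the dynamics is essential here. For scalar maps with all slopes in $[2/3,3/2]$, and for any $A$, condition~\eqref{eq:hyp} may hold while the variances of $y^1$ under $\mu$ and $\nu$ differ by a constant times~$K^{-2}$ (see the Appendix).
\end{Remark}

We can now state the upper bound.

\begin{Theorem}\label{thm:upper}
There exist $a,c,N_0>0$, depending only on $n,\rho,L,\sigma$, such that the following holds for all $N\ge N_0$.

(a) With probability at least $1-N^{-1/4}$,
\begin{equation}\label{eq:upper}
|\hat\nu(f)-\mu_N(f)|\le\varepsilon_N\|f\|_\rho
\end{equation}
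for all bounded holomorphic $f$ on $E_\rho^{3n}$, where
\[
\varepsilon_N:=N^{-c/\log\log N}.
\]

(b) If $|\eta^k|\le\sigma$ almost surely, and Step~1 uses the cost $\Delta_K$ with $K=\lfloor a\log N\rfloor$, then the same holds with $\varepsilon_N:=N^{-c}$.
\end{Theorem}

In part~(a) the algorithm uses no information on the noise, not even~$\sigma$. The noise level affects only the constants.

\begin{Corollary}\label{cor:fi}
Suppose that~\eqref{eq:upper} holds. Then $|\hat V(g)-V(g)|\le3\varepsilon_N$ for all $g\in\cG$, and
\[
\frac{V(\hat g)}{\bar V(\hat g)}\le\min_{g\in\cH}\frac{V(g)}{\bar V(g)}+\frac{6\varepsilon_N}{\lambda}.
\]
In particular, if $\cH$ contains a first integral, then $V(\hat g)\le6\varepsilon_N/\lambda$. Furthermore, any map $\hat F\in\cF$ associated with $\hat\nu$ satisfies
\[
\frac1N\sum_{k=1}^N\|\hat F(x^k)-F(x^k)\|_2^2\le n(L+\cosh\rho)^2\varepsilon_N .
\]
\end{Corollary}

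Thus, the set $\{g\in\cG\mid\hat V(g)\le3\varepsilon_N\}$ contains \emph{every} first integral in $\cG$, and contains only functions with $V(g)\le6\varepsilon_N$. The corollary also covers regulated quantities, for which $V(g)$ is small but positive.

\begin{Remark}
The proof of Thm.~\ref{thm:upper} applies to any $N$ triples of consecutive measurements, provided that each measurement occurs in at most three of them. It therefore covers many short trajectories, on which a first integral takes different values. In that case, one applies~\eqref{eq:upper} to $f(y)=(g(y^2)-g(y^1))^2$.
\end{Remark}

\subsection{A lower bound}
A deterministic signal is highly redundant, so one may hope that longer time windows would give a polynomial rate for all noise laws. The next result rules this out.

\begin{Theorem}\label{thm:lower}
Let $n=3$ and $R:=\cosh\rho$. Suppose that $L\ge65R^5$, $\lambda\le1/(16R^2)$, and $\eta^k\sim\mathcal N(0,\sigma^2I_3)$ with a known $\sigma>0$. There exists $C>0$ such that the following holds for all sufficiently large~$N$. For every estimator $\hat g$ with values in $\cG_\lambda$, there are a polynomial map $F\in\cF$ that has a first integral in $\cG_\lambda$, and a trajectory of $F$ in $Q^3$, for which
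\[
\mathbb P\big(V(\hat g)>N^{-C/\log\log N}\big)>1/2 .
\]
\end{Theorem}

The systems in the proof spend most of their time very close to the origin, and make brief excursions. Their state is scrambled while it is too small to be seen, so successive excursions look independent. This is related to the homoclinic obstruction in~\cite{Lalley}, and the estimate uses moment matching, as in~\cite{LNS}.

\section{An Application}\label{sec:app}
Consider a Lotka-Volterra community of $n$ species,
\[
\dot x_i=x_i\sum_{j=1}^n A_{ij}(x_j-q_j),\quad i=1,\dots,n,
\]
where $q_i>0$, and $c_iA_{ij}=-c_jA_{ji}$ for some weights $c_i>0$. Then
$H(x):=\sum_i c_i(x_i-q_i\log x_i)$
is a first integral. It is a linear combination of the entries of
\[
\phi(x):=\begin{bmatrix}x_1&\dots&x_n&\log x_1&\dots&\log x_n\end{bmatrix}' ,
\]
and we denote its normalized coefficient vector by~$\theta^*$. Under Gaussian noise some measurements are eventually negative, so the variance of $\theta'\phi(z^k)$ is not even defined.

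The level sets of $H$ are compact subsets of the open positive orthant. Hence the time-$\Delta t$ map is real-analytic on this orthant. Take a closed box in the orthant that contains the trajectory, and identify it affinely with $Q^n$. The model of Section~\ref{sec:main} then applies for suitable $\rho$ and~$L$. The covariance matrix $\bar\Sigma$ of $\phi(\bar z)$ is positive-definite, so for small $\kappa,\lambda>0$ we may take $\cH=\{\kappa\theta'\phi\mid\|\theta\|_2=1\}$. Step~2 becomes a generalized Rayleigh quotient problem, as in~\cite{TMM}:
\[
\hat\theta\in\argmin_{\|\theta\|_2=1}\ \frac{\theta'\hat\Sigma\theta}{\theta'\bar\Sigma\theta},
\]
where $\hat\Sigma$ is the covariance matrix of $\phi(y^1)$ under~$\hat\nu$. Let $\gamma_N$ be the second smallest eigenvalue of the corresponding matrix under~$\mu_N$. By Corollary~\ref{cor:fi}, with probability at least $1-N^{-1/4}$,
\[
\gamma_N\big(1-(\hat\theta'\theta^*)^2\big)\le C\varepsilon_N .
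\]
This holds whether the motion is regular or chaotic.

For example, let $n=2$, and consider a non-constant periodic orbit whose period is incommensurate with~$\Delta t$. If $\theta'\phi$ is constant on the orbit, then along it
\[
A_{12}(\theta_1x_1+\theta_3)(x_2-q_2)+A_{21}(\theta_2x_2+\theta_4)(x_1-q_1)=0 .
\]
The points with $x_1=q_1$ give $\theta_3=-q_1\theta_1$, and those with $x_2=q_2$ give $\theta_4=-q_2\theta_2$. Any other point then gives $A_{12}\theta_1+A_{21}\theta_2=0$, so $\theta$ is proportional to~$\theta^*$. By equidistribution, $\gamma_N$ has a positive limit. Thus, $\pm\theta^*$ is recovered at the rate $\varepsilon_N^{1/2}$ at every noise level.

\section{Discussion}\label{sec:disc}
For analytic systems, there is no threshold on the signal to noise ratio below which first integrals become unlearnable. Moreover, ignorance of the noise law changes only the constant in the worst-case sample complexity~\eqref{eq:complexity}.

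These are statistical results. Step~1 is a non-convex problem, and we make no claim about its computational cost. The constants in the upper and lower bounds do not match, and they are not optimized. Also, one trajectory can certify conservation only along that trajectory. Natural open problems are to implement Step~1 efficiently, and to decide whether the lower bound persists for Hamiltonian flows.

\section*{Appendix: Proofs}
The letters $C,c$ denote positive constants that may change from line to line. They depend only on the fixed parameters of the statement being proved, and $K$ and $N$ are assumed to be sufficiently large. For a polynomial $u$, let $[u]$ be the sum of the moduli of its coefficients. We first record three standard facts.

\begin{Lemma}\label{lem:tools}
Let $p,j\ge1$ be integers.

(a) Let $0\le r_0<r$, and let $f$ be bounded and holomorphic on $E_r^p$. Let $\Pi_jf$ be its Chebyshev expansion, truncated to degree $j$ in each variable. Then
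\[
\|f-\Pi_jf\|_{r_0}\le Ce^{-cj}\|f\|_r,\qquad[\Pi_jf]\le C^j\|f\|_0 .
\]

(b) Let $h>0$. Every polynomial $u$ of degree at most $j$ satisfies $[u]\le C^j\|u\|_{L^2([-h,h]^p)}$.

(c) There is a $\vartheta=\vartheta(p)>0$ with the following property. Let $H$ be holomorphic on the polydisc $|t|\le r$ in $\CC^p$, with $|H|\le B$. If $|H|\le\epsilon B$ at the real points of the polydisc, where $\epsilon\le1$, then $|H|\le\epsilon^\vartheta B$ for $|t|\le r/2$.
\end{Lemma}

The constants in (a) and (b) do not depend on $j$, $f$ or $u$.

\emph{Proof of Lemma~\ref{lem:tools}}.
The Chebyshev coefficient of $f$ with multi-index $\alpha$ is bounded by $2^pe^{-r\sum_i\alpha_i}\|f\|_r$ and by $2^p\|f\|_0$ (apply \cite[Thm.~8.1]{Trefethen} and the integral formula for the coefficients in each variable). The Chebyshev polynomial $T_l$ satisfies $\|T_l\|_{r_0}\le e^{lr_0}$ and $[T_l]\le3^l$. This gives~(a). For~(b), expand $u$ in the orthonormal product Legendre polynomials on $[-h,h]^p$, whose coefficient sums grow at most exponentially with the degree. For $p=1$, part~(c) is the two-constants theorem~\cite[Ch.~4]{Ransford} on the upper and lower half-discs. Applying it to one coordinate at a time gives $\vartheta(p)=\vartheta(1)^p$.\done

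\begin{Lemma}\label{lem:PW}
Fix $0\le r_0<r$ and $a,C_0>0$. Let $\ell$ be a linear functional on the bounded holomorphic functions on $E_r^p$. Suppose that $|\ell(f)|\le C_0\|f\|_{r_0}$ for all $f$, and that $|\ell(e^{t'y})|\le e^{-aK}$ for all complex $t$ with $|t|\le aK$. Then $|\ell(f)|\le e^{-cK}\|f\|_r$ for all~$f$.
\end{Lemma}

\emph{Proof of Lemma~\ref{lem:PW}}.
The entire function $t\mapsto\ell(e^{t'y})$ has Taylor coefficients $\ell(y^\alpha)/\alpha!$. If all $\alpha_i\le aK$, then Cauchy's estimate gives
$|\ell(y^\alpha)|\le e^{-aK}\prod_i\alpha_i!(aK)^{-\alpha_i}\le e^{-aK}$.
Writing $f=\Pi_jf+(f-\Pi_jf)$, with $j\le aK$, yields
\[
|\ell(f)|\le(C^je^{-aK}+Ce^{-cj})\|f\|_r .
\]
Take $j$ to be the integer part of a small multiple of~$K$.\done

\emph{Proof of Prop.~\ref{prop:factor}}.
Until $A$ is chosen, all constants are independent of it. Let $F\in\cF$ be a map associated with~$\mu$.

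We first approximate $e^{-s'F(x)}$ by real exponentials in~$x$. The substitution $x_i=\log(\cosh1+u_i\sinh1)$ maps $Q$ onto $Q$, and maps $E_r$ into $E_\rho$ for a small $r>0$. Applying $\Pi_K$ in the variable $u$ gives a sum
\[
\psi_s(x)=\sum_{v\in\{0,\dots,K\}^n}c_v(s)e^{v'x}.
\]
The functions $c_v$ are entire, and real for real~$s$. By Lemma~\ref{lem:tools}(a), for $|s|\le K$ and $x\in Q^n$,
\[
\sum_v|c_v(s)|\le e^{CK},\quad|\psi_s(x)-e^{-s'F(x)}|\le Ce^{-cK+nL|s|}.
\]
Let
\[
p(s):=\sum_vc_v(s)M_\mu(v,s,0)=\mu\big(\psi_s(y^0)e^{s'y^1}\big).
\]
Since $y^1=F(y^0)$ under $\mu$, we can fix $\beta\in(0,1/(24n)]$ such that $|p(s)-1|\le1/2$ for $|s|\le4\beta K$. On this polydisc define
\[
b(s):=\frac1{p(s)}\sum_vc_v(s)M_\nu(v,s,0)\frac{m_\mu(v)}{m_\nu(v)} .
\]
At real points of norm at most $K$, the functions $m_\mu$ and $m_\nu$ take values in $[e^{-nK},e^{nK}]$. Hence $b$ is holomorphic, real at real points, and bounded by $e^{CK}$. By the definition of $D_{\mu,\nu}$,
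\[
m_\nu(s)-b(s)m_\mu(s)=\sum_v\frac{c_v(s)D_{\mu,\nu}(v,s,0)}{p(s)m_\nu(v)} .
\]
Thus,~\eqref{eq:hyp} gives $|b-m_\nu/m_\mu|\le e^{(C-A)K}$ at real points. Exchanging $\mu$ and $\nu$ gives a holomorphic function $\tilde b$, bounded by $e^{CK}$, that approximates $m_\mu/m_\nu$ in the same way.

Consider the three functions
\begin{equation}\label{eq:three}
b\tilde b-1,\quad m_\nu-bm_\mu,\quad M_\nu(t)-M_\mu(t)\prod_{j=0}^2b(t^j).
\end{equation}
They are bounded by $e^{CK}$ on the polydiscs of radius $4\beta K$, and by $e^{(C-A)K}$ at their real points. For the third one, this uses $M_\nu-M_\mu\bar M_\nu/\bar M_\mu=-D_{\mu,\nu}/\bar M_\mu$. By Lemma~\ref{lem:tools}(c), we can fix $A\ge1$ such that all three are bounded by $e^{-K}$ on the polydiscs of radius $2\beta K$.

The first bound shows that $b$ has no zeros for $|s|\le2\beta K$. The second bound, Cauchy's estimate, and $|e_\mu-e_\nu|\le e^{-K}$ give $b(0)=1+O(e^{-K})$ and $\nabla b(0)=O(e^{-K})$. Let $w$ be $\log b$ minus its Taylor polynomial of degree one at the origin. Then $w$ is real at real points, vanishes to second order at the origin, and $\mathrm{Re}\,w\le CK$ for $|s|\le2\beta K$. On each complex line through the origin, the Borel-Carath\'eodory inequality gives $|w(s)|\le CK$ for $|s|\le\beta K$. The Schwarz lemma then gives~\eqref{eq:wbound}.

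Finally, $e^w=b\,(1+O(Ke^{-K}))$. The third bound in~\eqref{eq:three} gives $|M_\mu(t)\prod_jb(t^j)|\le2e^{3n\beta K}\le2e^{K/8}$ for $|t|\le\beta K$. Replacing $b$ by $e^w$ in that bound therefore yields~\eqref{eq:factor}.\done

\emph{Proof of Thm.~\ref{thm:stab}}.
Let $F,G\in\cF$ be maps associated with $\mu,\nu$, and let $w$ be as in Prop.~\ref{prop:factor}. The proof has four parts.

\emph{1) The factor $e^w$ acts boundedly on analytic functions.}
Let $b_{\pm,l}$ be the homogeneous part of degree $l$ of $e^{\pm w}$. It has at most $n^l$ monomials. For $1\le l\le K$, Cauchy's estimate at radius $\beta\sqrt{Kl}$ and~\eqref{eq:wbound} give
\[
l!\,[b_{\pm,l}]\le l^ln^le^{Cl}(\beta\sqrt{Kl})^{-l}\le\big(C\sqrt{l/K}\big)^l .
\]
Fix $\tau\in(0,1)$ such that the closed discs of radius $\tau$ centered in $Q$ lie in $E_{\rho/4}$, and those centered in $E_{\rho/2}$ lie in~$E_\rho$. Let $k:=\lfloor\gamma K\rfloor$, where the constant $\gamma\in(0,1)$ is so small that
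\begin{equation}\label{eq:coef}
[b_{\pm,l}]\le(\tau/4)^l/l!,\qquad0\le l\le k .
\end{equation}
Put $B_\pm(s):=\sum_{l\le k}b_{\pm,l}(s)$, and write $B_\pm f$ for the action of the differential operator $B_\pm(\partial)$ on~$f$. A derivative of order $l$ at a point is at most $l!\tau^{-l}$ times the supremum on the polydisc of radius $\tau$ around it. Hence
\begin{equation}\label{eq:bounded}
\|B_\pm f\|_0\le\tfrac43\|f\|_{\rho/4},\quad\|B_\pm f\|_{\rho/2}\le\tfrac43\|f\|_\rho .
\end{equation}
The polynomial $B_+(s)B_-(s)-1$ has no terms of degree at most~$k$. By~\eqref{eq:coef}, its part of degree $l$ has coefficient sum at most $(\tau/2)^l/l!$. Therefore
\begin{equation}\label{eq:inverse}
\|B_+B_-f-f\|_0\le2^{-k}\|f\|_\rho .
\end{equation}
Also, $|B_+(s)|\le e^{|s|/4}$. Since $w$ vanishes to second order, the operator $B_+$ fixes affine functions.

\emph{2) Transfer from $\nu$ to $\mu$.}
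Let $\mathbf B$ be the operator that applies $B_+$ in each of the variables $y^0,y^1,y^2$, and let
\[
\ell(f):=\nu(f)-\mu(\mathbf Bf).
\]
As in~\eqref{eq:bounded}, $|\ell(f)|\le C\|f\|_{\rho/4}$. Moreover,
\begin{equation}\label{eq:ellexp}
\ell(e^{t'y})=M_\nu(t)-M_\mu(t)\prod_{j=0}^2B_+(t^j).
\end{equation}
On the polydisc of radius $r:=\beta\sqrt{Kk}$ we have $|e^w|\le e^{Ck}$, so
\[
|e^{w(s)}-B_+(s)|\le e^{Ck}(|s|/r)^k\le e^{-k}
\]
for $|s|\le e^{-C-1}r$. Both $r$ and $k$ are of order $K$. Together with~\eqref{eq:factor}, this shows that $|\ell(e^{t'y})|\le e^{-aK}$ for $|t|\le aK$, if the constant $a>0$ is small. By Lemma~\ref{lem:PW}, there is a constant $c_1>0$ such that
\begin{equation}\label{eq:transfer}
|\nu(f)-\mu(\mathbf Bf)|\le e^{-c_1K}\|f\|_{\rho/2}.
\end{equation}

\emph{3) The previous state as an instrument.}
Let $\Gamma:=F-B_+G$. This map is real on $Q^n$, and $\|\Gamma\|_{\rho/2}\le C$. Fix an index $i$ and a bounded holomorphic function $\psi$ on $E_\rho^n$. The function
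\[
f(y):=(B_-\psi)(y^0)\,\big(y^2_i-G_i(y^1)\big)
\]
vanishes $\nu$-almost surely, and $\|f\|_{\rho/2}\le C\|\psi\|_\rho$. Under $\mu$ we have $y^2=F(y^1)$, so $\mathbf Bf=(B_+B_-\psi)(y^0)\Gamma_i(y^1)$ almost surely. By~\eqref{eq:inverse} and~\eqref{eq:transfer},
\[
\big|\mu\big(\psi(y^0)\Gamma_i(y^1)\big)\big|\le e^{-cK}\|\psi\|_\rho .
\]
Take $\psi:=(\Pi_j\Gamma_i)\circ F$. This is a polynomial in the entries of $F$, and Lemma~\ref{lem:tools}(a) gives $\|\psi\|_\rho\le C^j$. Under $\mu$ we have $F(y^0)=y^1\in Q^n$, so $|\psi(y^0)-\Gamma_i(y^1)|\le Ce^{-cj}$. Thus,
$\mu(\Gamma_i(y^1)^2)\le C^je^{-cK}+Ce^{-cj}$.
Taking $j$ to be the integer part of a small multiple of $K$ gives
\begin{equation}\label{eq:resid}
\mu\big(|\Gamma_i(y^1)|\big)\le e^{-c_2K}
\end{equation}
for a constant $c_2\in(0,c_1]$.

\emph{4) The factor is exponentially close to one.}
For $s\in\R^n$, let $f(y):=e^{s'y^2}(y^2_i-G_i(y^1))$. Again $\nu(f)=0$. Differentiating $B_+(\partial)e^{s'x}=B_+(s)e^{s'x}$ with respect to $s_i$ shows that, $\mu$-almost surely,
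\[
\mathbf Bf=e^{s'y^2}\Big(\frac{\partial B_+}{\partial s_i}(s)+B_+(s)\Gamma_i(y^1)\Big).
\]
Since $\mu(e^{s'y^2})\ge e^{-n|s|}$, Eqs.~\eqref{eq:transfer} and~\eqref{eq:resid} give $|\nabla B_+(s)|\le Ce^{C|s|-c_2K}$. Integrate from $B_+(0)=1$. For every small constant $a>0$, we obtain $|B_+(s)-1|\le e^{-c_2K/2}$ for real $|s|\le2aK$. For complex $|s|\le2aK$, \eqref{eq:coef} gives $|B_+(s)-1|\le e^{aK}$. By Lemma~\ref{lem:tools}(c),
\[
|B_+(s)-1|\le e^{(a-\vartheta c_2/2)K},\qquad|s|\le aK .
\]
Now~\eqref{eq:ellexp} and~\eqref{eq:transfer} imply that for complex $|t|\le aK$,
\[
|M_\nu(t)-M_\mu(t)|\le Ce^{CaK}\big(e^{-c_1K}+e^{-\vartheta c_2K/2}\big),
\]
with $C$ independent of $a$. For a small $a$, this is at most $e^{-aK}$. Lemma~\ref{lem:PW}, applied to $\nu-\mu$ with $r_0=0$ and $r=\rho$, proves the theorem.\done

\emph{Proof of Remark~\ref{rem:lip}}.
Let $U$ be the sum of $d\ge3$ independent uniform variables on $\{0,\dots,7\}$. Its generating function has a zero of order $d$ at each eighth root of unity other than one. Hence $U\bmod8$ is uniform, and conditioning on it does not change the moments of $U$ of order below~$d$. Encode $U\bmod8$ as three signs $s_0,s_1,s_2$. Put $\kappa:=1/(200d)$ and $X^j:=-0.9+0.6j+10\kappa U$. Let $\mu$ be the law of $(X^j)_{j=0}^2$, and $\nu$ the law of $(X^j+\kappa s_j)_{j=0}^2$.

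The first triple follows a translation. By linear interpolation, the second follows a map with slopes in $[2/3,3/2]$. The means agree, and the variances differ by~$\kappa^2$. The functions $M_\nu(t)$ and $M_\mu(t)\prod_j\cosh(\kappa t^j)$ have the same Taylor terms of degree below $d$, so $D_{\mu,\nu}$ vanishes to order~$d$. By~\eqref{eq:tail} below, \eqref{eq:hyp} holds when $d$ is a large constant multiple of~$K$.\done

\emph{Proof of Thm.~\ref{thm:upper}}.
Write $\mu:=\mu_N$ and $\Phi(t):=\prod_{j=0}^2\E\exp((t^j)'\eta^0)$, whenever this is defined.

(a) For $t=\ii\omega$ with $\omega$ real, $M_P(t)$ is an average of $N$ terms of modulus one. Each term is independent of all but at most four of the others. Its mean is $\Phi(t)M_\mu(t)$, and its variance is at most $5/N$. The same applies to each factor of $\bar M_P(t)$. Hence, with $L^2$ norms over $\omega\in Q^{3n}$,
\[
\Xi:=\|M_P-\Phi M_\mu\|_{L^2}+\|\bar M_P-\Phi\bar M_\mu\|_{L^2}+|e_P-e_\mu|
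\]
satisfies $\E\Xi\le CN^{-1/2}$. By Markov's inequality, $\Xi\le CN^{-1/4}$ with probability at least $1-N^{-1/4}$. We work on this event.

For every $\nu\in\cM$, the cost $\Delta(P,\nu)$ differs by at most $\Xi$ from
$\|\Phi D_{\mu,\nu}\|_{L^2}+|e_\mu-e_\nu|$.
This expression vanishes at $\nu=\mu$, so at $\nu=\hat\nu$ it is at most $2\Xi+1/N$. Let $h:=\min\{1,1/(n\sigma)\}$. For $\omega\in[-h,h]^n$ we have $|\E e^{\ii\omega'\eta^0}-1|\le(nh\sigma)^2/2\le1/2$, so $|\Phi|\ge1/8$ on $\ii[-h,h]^{3n}$. Thus, $D:=D_{\mu,\hat\nu}$ satisfies
\begin{equation}\label{eq:local}
\|D(\ii\,\cdot)\|_{L^2([-h,h]^{3n})}+|e_\mu-e_{\hat\nu}|\le CN^{-1/4}.
\end{equation}

The function $D$ is entire, and $|D(t)|\le2e^{6n|t|}$. By Cauchy's estimate on complex lines, its homogeneous part of degree $l\ge1$ is at most $2(6en|t|/l)^l$. Its Taylor polynomial $D_J$ of degree $J$ therefore satisfies
\begin{equation}\label{eq:tail}
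|D(t)-D_J(t)|\le2(6en|t|/J)^J,\quad|t|\le J/(12en).
\end{equation}
Let $J:=\lfloor\log N/(4\log\log N)\rfloor$, so that $N^{-1/4}\le J^{-J}$. Then~\eqref{eq:local}, \eqref{eq:tail} and Lemma~\ref{lem:tools}(b) give $[D_J]\le(C/J)^J$. Consequently, $|D(t)|\le(CK/J)^J$ whenever $|t|\le K$ and $1\le K\le J/(12en)$. Taking $K$ to be the integer part of a small multiple of $J$ yields
\[
\Delta_K(\mu,\hat\nu)\le e^{-J}+CN^{-1/4}\le e^{-AK}.
\]
Now apply Thm.~\ref{thm:stab}.

(b) Let $S:=[-K,K]^{3n}$. On $S$, Jensen's inequality and the bound on the noise give $1\le\Phi\le e^{CK}$. Put $H:=M_P-\Phi M_\mu$. The fundamental theorem of calculus, applied in each coordinate, gives
\[
\max_S|H|\le\sum_{\alpha\in\{0,1\}^{3n}}\int_S|\partial^\alpha H| .
\]
Each $\partial^\alpha H(t)$ is an average of centered terms bounded by $e^{CK}$, with the same dependence as in~(a). So with probability at least $1-N^{-1/4}$,
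$\max_S|H|+|e_P-e_\mu|\le e^{CK}N^{-1/4}$.
On this event, $|D_{P,\nu}-\Phi D_{\mu,\nu}|\le e^{CK}N^{-1/4}$ on $S$ for all $\nu\in\cM$. Comparing $\hat\nu$ with $\mu$ as in~(a) gives $\Delta_K(\mu,\hat\nu)\le e^{CK}N^{-1/4}$. This is at most $e^{-AK}$ if $a$ is small, and Thm.~\ref{thm:stab} applies.\done

\emph{Proof of Corollary~\ref{cor:fi}}.
Applying~\eqref{eq:upper} to $g(y^1)$ and to $g(y^1)^2$ gives $|\hat V(g)-V(g)|\le3\varepsilon_N$. The next two claims follow from~\eqref{eq:step2}, since $\lambda\le\bar V\le1$ on~$\cH$. For the last one, apply~\eqref{eq:upper} to $f(y):=\sum_i(y_i^2-\hat F_i(y^1))^2$, which satisfies $\hat\nu(f)=0$.\done

\emph{Proof of Thm.~\ref{thm:lower}}.
Denote the state by $(a,u,v)$. Recall that $E_\rho$ lies in the disc of radius~$R$.

\emph{1) Choice of constants.}
Let $\Lambda:=32R^3$ and $a_0:=1$. Let $a_{j+1}$ be the root in $(0,1/2)$ of $\Lambda a(1-a)=a_j$. Then
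\[
a_j/\Lambda\le a_{j+1}\le2a_j/\Lambda .
\]
There is an integer $I\ge1$ such that no pair $(g,c)\in\cG_\lambda\times Q$ satisfies
\begin{equation}\label{eq:jets}
\partial_v^i(g-c)(a_j,u,0)=0\quad\text{for all }0\le i,j<I,\ u\in Q .
\end{equation}
Indeed, the sets of such pairs are compact and decrease with~$I$. If none were empty, some pair would satisfy~\eqref{eq:jets} for every~$I$. Since $a_j\to0\in E_\rho$, the identity theorem would give $g\equiv c$, contradicting $\bar V(g)\ge\lambda$. Fix such an $I$, and let
\[
d:=\lceil3\log N/\log\log N\rceil,\quad\mathcal Q:=\{d,\dots,d+3I-1\}.
\]
For large $N$, every $q\in\mathcal Q$ satisfies $q\le2d$.

\emph{2) The systems.}
Let $\chi_0,\dots,\chi_d$ be the Lagrange polynomials for the nodes $a_0,\dots,a_d$. For $q\in\mathcal Q$, define
\begin{align*}
H_q(a,u)&:=\Lambda(1-a)\,(a,u)+a_d\chi_0(a)\,(1,T_q(u)),\\
\psi_q(a,u)&:=\sum_{j<I}\chi_j(a)T_q(u/a_j).
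\end{align*}
We have $a_d\le(16R^3)^{-d}$, $\|\chi_0\|_\rho\le(4R)^d$, and $\|T_q\|_\rho\le(4R^2)^d$. Hence $\|H_q\|_\rho\le2\Lambda R^2+1\le L$. For $j<I$ and $l\ne j$, we have $|a_j-a_l|\ge\Lambda^{-I}/2$. So $\psi_q$ has degree at most $3d$, and $[\psi_q]\le C^d$. It follows that $\psi_q$ and $\psi_q\circ H_q$ are bounded on $E_\rho^2$ by $C_1^d$, for a constant $C_1\ge1$. Put $\epsilon:=(2C_1)^{-d}$, and
\begin{align*}
F_q&:=\big(H_q,\ v-\epsilon\psi_q+\epsilon\,\psi_q\circ H_q\big),\\
g_q&:=(v-\epsilon\psi_q)/(2R).
\end{align*}
Then $F_q\in\cF$, $g_q\in\cG$, and $g_q\circ F_q=g_q$. Since $\bar V(g_q)\to1/(12R^2)$, we have $g_q\in\cG_\lambda$ for large~$N$.

For $1\le j\le d$, the map $H_q$ sends $(a_j,a_j\xi)$ to $(a_{j-1},a_{j-1}\xi)$. It sends $(1,\xi)$ to $(a_d,a_dT_q(\xi))$. Start at $(a_d,a_d\cos\theta,0)$, and put $\xi_l:=\cos(q^l\theta)$. Then $g_q=0$ along the trajectory, which consists of the cycles
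\begin{equation}\label{eq:cycle}
\big(a_j,\ a_j\xi_l,\ \epsilon1_{\{j<I\}}\xi_{l+1}\big),\quad j=d,\dots,0,
\end{equation}
for $l=0,1,\dots$. In particular, it stays in~$Q^3$. Let $\mathbb P_q$ be the law of the data when $\theta$ is uniform on $[0,2\pi)$.

\emph{3) The systems are indistinguishable.}
Group together the scalar measurements whose means in~\eqref{eq:cycle} involve~$\xi_l$. Given $\theta$, the groups are independent, and group $l$ has the law $\mathcal N(\xi_lw^l,\sigma^2\mathrm{Id})$. The vector $w^l$ does not depend on $q$, and $\|w^l\|_2^2\le\sum_ja_j^2+I\epsilon^2\le2$. The law of the remaining measurements depends on neither $q$ nor~$\theta$. Let $\mathbb P_*$ be the law obtained by making the $\xi_l$ independent copies of $\cos\theta$. It does not depend on~$q$.

Condition on $q^{l+1}\theta\bmod2\pi$, which determines $\xi_{l+1},\xi_{l+2},\dots$. Then $q^l\theta\bmod2\pi$ is uniform on $q$ equally spaced points. So the conditional and unconditional moments of $\xi_l$ agree up to order~$d-1$. Put $\gamma:=\|w^l\|_2/\sigma$. The density of $\mathcal N(\xi w^l,\sigma^2\mathrm{Id})$ with respect to $\mathcal N(0,\sigma^2\mathrm{Id})$ is $\sum_k(\gamma\xi)^k\mathrm{He}_k(Z)/k!$. Here $Z$ is standard normal under the latter law, and the Hermite polynomials are orthogonal with $\E\,\mathrm{He}_k(Z)^2=k!$. Therefore the conditional and unconditional laws of group $l$ are within total variation distance
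\[
\Big(\sum_{k\ge d}\gamma^{2k}/k!\Big)^{1/2}\le(C/d)^{d/2}.
\]
Replace the groups by independent copies one at a time, in the order $l=0,1,\dots$. There are at most $N$ groups, so
\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb P_q,\mathbb P_*)\le N(C/d)^{d/2}=N^{-1/2+o(1)}.
\end{equation}

\emph{4) Time averages.}
Let $V_q(g)$ be the variance of
\[
g\big(a_j,\ a_j\cos\theta,\ \epsilon1_{\{j<I\}}\cos q\theta\big),
\]
where $j\in\{0,\dots,d\}$ and $\theta$ are independent and uniform. For $g\in\cG$, the average of $g$ or $g^2$ over cycle $l$ is a periodic function of $q^l\theta$. Its derivative is bounded by a constant, by Cauchy's estimate and $\epsilon q\le1$. Let $S_k$ be the average of $e^{\ii kq^l\theta}$ over the $N_1\sim N/(d+1)$ complete cycles. By orthogonality, $\E|S_k|^2=1/N_1$ for $k\ne0$. Fourier expansion and the Cauchy-Schwarz inequality give
\[
\sup_{g\in\cG}|V(g)-V_q(g)|\le C\Big(\sum_{k\ne0}\frac{|S_k|^2}{k^2}\Big)^{1/2}+\frac{Cd}N .
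\]
So this supremum is at most $N^{-1/4}$ with probability $1-o(1)$.

\emph{5) Conclusion.}
Let $\delta:=\epsilon^{8I}$. Then $\delta\ge N^{-C/\log\log N}\ge N^{-1/4}$. Suppose that for infinitely many $N$ some estimator satisfies $\mathbb P(V(\hat g)\le\delta)\ge1/2$ for all $q\in\mathcal Q$ and all~$\theta$. By part~4 and~\eqref{eq:tv}, $\mathbb P_*(V_q(\hat g)\le2\delta)\ge1/3$ for each of the $3I$ values of~$q$. Summing over $q$, we find a function $g_N\in\cG_\lambda$ and a set $\mathcal Q_N\subset\mathcal Q$ of size $I$ such that $V_q(g_N)\le2\delta$ for all $q\in\mathcal Q_N$.

Let $c_q\in Q$ be the mean in the definition of $V_q(g_N)$. For every $j$ and every $q\in\mathcal Q_N$,
\[
\E\big|g_N(a_j,a_j\cos\theta,\epsilon1_{\{j<I\}}\cos q\theta)-c_q\big|^2\le2(d+1)\delta .
\]
For $j=d$ the argument of $g_N$ does not depend on $q$, so these means differ by $O(\sqrt{d\delta})$. Let $h_N$ be $g_N$ minus one of them. Outside a set of $\theta$ with probability $o(1)$, we have
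\begin{align*}
|h_N(a_j,a_j\cos\theta,\epsilon\cos q\theta)|&\le\delta^{1/4}=\epsilon^{2I},\\
|\epsilon\cos q\theta-\epsilon\cos\tilde q\theta|&\ge\epsilon^2,
\end{align*}
for all $j<I$ and all distinct $q,\tilde q\in\mathcal Q_N$. The first bound follows from Chebyshev's inequality. The second fails with probability $O(\sqrt\epsilon)$, because
\[
|\cos q\theta-\cos\tilde q\theta|=2\big|\sin\tfrac{(q+\tilde q)\theta}2\,\sin\tfrac{(q-\tilde q)\theta}2\big| .
\]

For such $\theta$, the divided differences of order $i<I$ of $v\mapsto h_N(a_j,a_j\cos\theta,v)$ at the nodes $\epsilon\cos q\theta$ are at most $I\epsilon^2$. The nodes lie in $[-\epsilon,\epsilon]$, and the derivatives of $h_N$ up to order $I$ are uniformly bounded on~$Q^3$. Hence
\[
\partial_v^ih_N(a_j,a_j\cos\theta,0)=O(\epsilon),\qquad i,j<I .
\]
Along a subsequence, $h_N$ converges locally uniformly to $g-c$, with $(g,c)\in\cG_\lambda\times Q$. The limit satisfies~\eqref{eq:jets} for $|u|\le a_j$, and thus for all $u\in Q$ by analyticity. This contradicts the choice of~$I$.\done

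\end{document}
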